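# Random Initialization Lets Unsupervised Neural Networks Solve Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular approach to blind deconvolution fits two untrained networks, one for the signal and one for the kernel, to a single observation. The forward operator is nonlinear and far from injective, so the known guarantees for such networks do not apply. It is not even clear why training should prefer the sharp signal to the blurred one. We answer this question for wide networks and stationary signals. Gradient flow on the unregularized least-squares loss converges from a random initialization to a zero-loss solution, which we compute. Training preserves the power spectrum of the initial output of the signal network, so this random output acts as the prior. Suppose that its spectrum is that of the signal and that the blur has a known Fourier phase, as Gaussian blurs do. Then signal and kernel are asymptotically recovered from noiseless data. With unknown stationary noise and no early stopping, the squared error is asymptotically at most twice that of the Wiener filter that knows both blur and noise. No blind estimator achieves a smaller factor. With a zero initial output, the same flow converges to a wrong kernel.

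## 1 Introduction

### 1.1 Problem Statement

Blind deconvolution asks for a signal $\bar x\in\mathbb R^n$ given one observation
$$y=\bar h*\bar x+\varepsilon, \tag{1}$$
where the kernel $\bar h$ and the noise $\varepsilon$ are unknown. It is an inverse problem with the nonlinear forward operator $F(x,h)=h*x$.

The Deep Image Prior (DIP) approach [2–5] generates each unknown by an untrained network with a fixed input. With parameters $\theta=(\theta_x,\theta_h)$, we set
$$x=g_x(\theta_x),\qquad h=h_{\rm init}+\sqrt{\eta/n}\;g_h(\theta_h). \tag{2}$$
The kernel is supported in a window of $Q$ pixels. The filter $h_{\rm init}$ is fixed, typically to the identity, and $\eta$ sets the speed of the kernel relative to that of the signal. Training is the gradient flow
$$\dot\theta(t)=-\nabla\mathcal L(\theta(t)),\qquad \theta(0)=\theta_0,\qquad \mathcal L(\theta)=\tfrac12\sum_i\big((h*x)(i)-y(i)\big)^2. \tag{3}$$

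Buskulic, Fadili and Quéau [1] analyzed such flows for general nonlinear operators. Their convergence theorem needs an initialization close enough to a solution, and their recovery theorem needs a restricted injectivity condition on $F$. In (1), however, every invertible kernel is part of an exact fit. One such fit is the *no-blur solution*, in which $h$ is the identity and $x=y$. Recovery can therefore only come from the way training selects among exact fits.

The usual account of this selection is that a wide network minimizes a norm, and so acts as a maximum a posteriori (MAP) estimator. Here that account predicts failure, since joint MAP estimation is known to favor blurred signals [10–12]. Our aim is to determine what (3) actually selects.

### 1.2 Contributions

Let $S_y$ be the power spectrum of $y$, and $S_0$ that of the initial output of $g_x$. We prove that (3) converges, and that the modulus of the limiting transfer function is
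$$\sqrt{S_y/S_0}$$
up to an error $O(1/\eta)$. Its phase is that of $h_{\rm init}$ (Theorem 1). The initialization need not be close to a solution, and all size requirements are polynomial in the inverse accuracy. The tangent kernel of $g_x$, which determines the implicit bias in non-blind problems, is absent from this formula.

We obtain the following consequences.

- When $S_0$ is the spectrum of the signal and the phase is correct, the squared error at convergence is at most twice the oracle Wiener error, up to $O(1/\eta)$. A mismatch between the spectra adds an explicit term (Corollary 1).
- The factor two is optimal among all blind estimators (Proposition 2).
- Starting from a zero output leads to a wrong kernel (Proposition 3).
- The assumptions hold with high probability for the two-layer network of [1] and for a convolutional generator (Theorem 2).

For parametric blurs, we also show that the flow exactly minimizes a randomized negative log *marginal* likelihood, from every initialization and for general losses (Theorem 3). The initial output supplies the log-determinant term that joint MAP lacks.

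### 1.3 Relation to Prior Work

**Untrained Networks.** Coupled generators were introduced in [3] and developed for blind deconvolution in [4–7], on empirical grounds. The recovery theory of [1, 8, 9] concerns known operators. Guez et al. [7] recently noted that existing analyses do not directly cover the blind setting. To our knowledge, ours is the first recovery guarantee for training untrained networks in that setting. The last step of our convergence proof is the finite-length argument of [1].

**Blind Deconvolution.** Levin et al. [10] exposed the failure of joint MAP and advocated marginalizing over the image. The failure persists for total variation [11] and for learned priors, where the guarantees of [12] are local. Nonconvex methods provably succeed for signals in a known random subspace [13, 14] and for sparse signals [15]. We assume no low-dimensional structure.

The limiting filter itself is classical: it is the spectrum equalization filter of Stockham, Cannon and Ingebretsen [16]. Its factor-two bound is an instance of the perception–distortion tradeoff [17, 18]. What is new is that the flow (3), which contains no spectral estimation step and no penalty, computes this filter.

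**Conservation Laws and Random Initialization.** Quadratic invariants of gradient flows are well known [19–21], and identities (11) and (21) below belong to this family. Filters supported in a window are not closed under convolution, so (11) holds only for an idealized flow. We must show that the actual flow follows it past a saddle point. For linear models with a known operator, optimizing from a prior sample yields a posterior sample [22]. Marginal likelihoods can be maximized by injecting noise throughout training [23]. Here one random draw at time zero suffices.

**Paper organization.** Section 2 fixes the notation. Section 3 states and proves the deterministic result, and Section 4 applies it to two-layer networks. Section 5 concludes. The appendices treat parametric blurs and the zero initialization.

## 2 Preliminaries

### 2.1 General Notations

Signals and filters are real functions on the grid $(\mathbb Z/N\mathbb Z)^D$, which has $n=N^D$ points. For signals we use the normalized product $\langle u,v\rangle=n^{-1}\sum_iu(i)v(i)$ and its norm $\|\cdot\|$. We write $|\cdot|_p$ for unnormalized $\ell^p$ norms, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the spectral and Frobenius norms.

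For a filter $\gamma$, set $\hat\gamma(\omega)=\sum_j\gamma(j)e^{-\mathrm ij\cdot\omega}$ and $\gamma^\sharp(j)=\gamma(-j)$. The average over the $n$ grid frequencies is denoted $\operatorname{Av}$, so that $\operatorname{Av}|\hat\gamma|^2=|\gamma|_2^2$. We often use
$$\|\gamma*u\|\le\max|\hat\gamma|\,\|u\|\le|\gamma|_1\|u\|.$$

The window is $\mathcal W=\{-q,\dots,q\}^D$ with $3\le 2q+1\le N$, and $Q=|\mathcal W|$. The operator $P$ sets a filter to zero outside $\mathcal W$. Filters supported in $\mathcal W$ satisfy $|\gamma|_1\le\sqrt Q\,|\gamma|_2$.

A *symbol* is a $C^\infty$ function $f$ on $(\mathbb R/2\pi\mathbb Z)^D$ with $f(-\omega)=f(\omega)^*$, where the star denotes complex conjugation. Let $\check f$ be the filter whose transform equals $f$ at the grid frequencies, and let $\mathsf M_fu=\check f*u$. The filter $\check f$ is the periodization of the Fourier coefficients of $f$, and their decay gives
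$$|\check f|_1+Q\,|\check f-P\check f|_1\le C_D\|f\|_{C^{2D+1}}. \tag{4}$$

### 2.2 Empirical Spectra

The correlation of two signals is $[u,v](j)=\langle u,v(\cdot-j)\rangle$. Thus $\langle u,\gamma*v\rangle=\sum_j\gamma(j)[u,v](j)$.

**Definition 1.** Let $S_1,\dots,S_l$ be nonnegative symbols. Signals $u_1,\dots,u_l$ are *$\xi$-uncorrelated with spectra $S_1,\dots,S_l$* if
$$\big|[u_a,u_b](j)-\mathbf 1_{a=b}\,\check S_a(j)\big|\le\xi\qquad\text{for all }a,b,j.$$

**Lemma 1.** For such signals and any filters $\alpha_a,\beta_a$,
$$\Big|\Big\langle\sum_a\alpha_a*u_a,\sum_a\beta_a*u_a\Big\rangle-\operatorname{Av}\sum_aS_a\hat\alpha_a\hat\beta_a^*\Big|\le\xi\sum_a|\alpha_a|_1\sum_a|\beta_a|_1.$$

*Proof.* The product equals $\sum_{a,b,j,j'}\alpha_a(j)\beta_b(j')[u_a,u_b](j'-j)$. Replacing each correlation by $\mathbf 1_{a=b}\operatorname{Av}(S_ae^{\mathrm i(j'-j)\cdot\omega})$ gives the main term and the stated error. ∎

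## 3 Recovery Guarantees

### 3.1 Main Assumptions

Let $x_0$ be the initial output of $g_x$, and let $J_x,J_h$ be the Jacobians of $g_x,g_h$. We fix symbols $\bar H,H_0$ and nonnegative symbols $S_0,\bar S,S_\varepsilon,K$, none of which depends on $N$. We set $S_y=|\bar H|^2\bar S+S_\varepsilon$.

> **Assumptions on the data and the initialization**
>
> **A-1.** $\bar h$ is the filter with symbol $\bar H$, and $h_{\rm init}=P\check H_0$. The functions $S_0$, $S_y$, $K$ and $|H_0|$ are everywhere positive.
>
> **A-2.** $x_0,\bar x,\varepsilon$ are $\xi$-uncorrelated with spectra $S_0,\bar S,S_\varepsilon$. The initial output of $g_h$ has $\ell^2$ norm at most $\sqrt{nQ}\,\xi$.

> **Assumptions on the networks**
>
> **A-3.** $g_x$ and $g_h$ are $C^1$ with locally Lipschitz Jacobians.
>
> **A-4.** If $|\theta-\theta_0|_2\le\sqrt n\log n$, then $\|J_xJ_x^\top-\mathsf M_K\|_{\rm op}\le\xi$ and $\|J_hJ_h^\top-I\|_{\rm op}\le\xi$.

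Assumption A-1 allows $\bar H$ to vanish wherever there is noise, so the deconvolution may be severely ill-posed. Assumption A-2 is a deterministic form of stationarity and does not require Gaussianity. Assumption A-4 expresses overparametrization, with $K$ the spectrum of the tangent kernel. It makes each network nearly linear, but their convolution remains nonlinear.

Throughout this section, $c$ and $C$ denote positive constants that depend only on $D$ and the fixed symbols.

### 3.2 Well-posedness

**Proposition 1.** Under A-3, the flow (3) has a unique global solution. The loss is nonincreasing along it, and
$$|\theta(t)-\theta_0|_2^2\le t\,\mathcal L(\theta_0). \tag{5}$$

*Proof.* The gradient is locally Lipschitz, so there is a unique maximal solution. We have $\frac d{dt}\mathcal L=-|\dot\theta|_2^2$. The Cauchy–Schwarz inequality then gives (5), which excludes blow-up. ∎

Writing $r=h*x-y$, the outputs evolve by
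$$\dot x=-J_xJ_x^\top(h^\sharp*r),\qquad \dot h=-\eta\,J_hJ_h^\top P[r,x]. \tag{6}$$

### 3.3 Main Results

Define
$$\chi=\frac{H_0}{|H_0|},\qquad H_\star=\chi\sqrt{\frac{S_y}{S_0}},\qquad x_\star=\mathsf M_{1/H_\star}y,\qquad \mathcal R=\operatorname{Av}\Big(S_0+\bar S-2\bar S\operatorname{Re}\frac{\bar H}{H_\star}\Big).$$

**Theorem 1.** There are constants $c,C>0$ with the following property. Assume A-1 to A-4 and
$$\eta\ge C,\qquad Q\ge\eta^C,\qquad \xi\,Q\,(\eta\log Q)^C\le1. \tag{7}$$
Set $\operatorname{err}(t)=\eta^Ce^{-ct}+C/\eta$. Then $\theta(t)$ converges to a global minimizer of $\mathcal L$, and for all $t\ge0$:

(i) the residual satisfies $\|h(t)*x(t)-y\|\le Q^Ce^{-ct}$;

(ii) the outputs satisfy
$$\|x(t)-x_\star\|+|h(t)-\check H_\star|_2\le\operatorname{err}(t);$$

(iii) the reconstruction error satisfies $\big|\,\|x(t)-\bar x\|^2-\mathcal R\,\big|\le\operatorname{err}(t)$.

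*Proof.* See Section 3.5. ∎

Our benchmark is the error of the Wiener filter,
$$\mathcal R_{\rm W}=\operatorname{Av}\big(\bar SS_\varepsilon/S_y\big).$$
For independent centered Gaussian signal and noise, this is the smallest mean squared error of any estimator that knows $\bar H$, $\bar S$ and $S_\varepsilon$.

**Corollary 1.** In the setting of Theorem 1, suppose that $\bar H=\chi|\bar H|$. This holds in particular if $h_{\rm init}$ is the identity and $\bar H\ge0$. Then
$$\|x(t)-\bar x\|^2\le\Big(\sqrt{2\mathcal R_{\rm W}}+\big(\operatorname{Av}(S_0^{1/2}-\bar S^{1/2})^2\big)^{1/2}\Big)^2+\operatorname{err}(t). \tag{8}$$
If moreover $S_0=\bar S$, then
$$\|x(t)-\bar x\|^2\le2\mathcal R_{\rm W}+\operatorname{err}(t),\qquad |h(t)-\bar h|_2\le\big(\operatorname{Av}(S_\varepsilon/\bar S)\big)^{1/2}+\operatorname{err}(t). \tag{9}$$

*Proof.* Let $\mu=|\bar H|(\bar S/S_y)^{1/2}\in[0,1]$. Then
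$$\mathcal R_{\rm W}=\operatorname{Av}\big(\bar S(1-\mu^2)\big),\qquad \mathcal R=\operatorname{Av}\big|S_0^{1/2}-\bar S^{1/2}e^{\mathrm i\arccos\mu}\big|^2.$$
Since $|1-e^{\mathrm i\arccos\mu}|^2=2(1-\mu)\le2(1-\mu^2)$, Minkowski's inequality gives (8). If $S_0=\bar S$, then $|H_\star|^2=|\bar H|^2+S_\varepsilon/\bar S$. Hence $|H_\star-\bar H|^2\le S_\varepsilon/\bar S$, and (9) follows. ∎

### 3.4 Discussion and Consequences

#### 3.4.1 Signal Recovery Guarantees

Like the bound of [1], (8) consists of a noise error, a modeling error and an optimization error. It needs no injectivity. The modeling error compares the spectrum of the signal with that of the untrained output. With matching spectra and no noise, (9) recovers both signal and kernel, even when training starts from the no-blur kernel.

The constant in (9) cannot be improved when the noise spectrum is unknown.

**Proposition 2.** Let $\bar S>0$, and let $\bar x\sim\mathcal N(0,\mathsf M_{\bar S})$ and $\varepsilon\sim\mathcal N(0,\mathsf M_{S_\varepsilon})$ be independent. Suppose a possibly randomized estimator $X(y)$, which may depend on $\bar S$, satisfies $\mathbb E\|X(y)-\bar x\|^2\le\lambda\mathcal R_{\rm W}$ for all $\bar H\ge0$ and $S_\varepsilon\ge0$ with $S_y>0$. Then $\lambda\ge2$.

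*Proof.* For $p\ge0$, take the discrete Gaussian blur $\bar H=\exp\big(p\sum_{i\le D}(\cos\omega_i-1)\big)$ and $S_\varepsilon=(1-\bar H^2)\bar S$. Then $S_y=\bar S$, so the law of $y$ does not depend on $p$. At $p=0$ we have $\mathcal R_{\rm W}=0$, which forces $X(y)=y$ almost surely. For $p>0$ this gives
$$\lambda\ge\frac{2\operatorname{Av}(\bar S(1-\bar H))}{\operatorname{Av}(\bar S(1-\bar H^2))},$$
and the right side tends to $2$ as $p\to\infty$. ∎

#### 3.4.2 No Early Stopping

The bounds hold at $t=\infty$, where the noisy data are fitted exactly. If the true kernel were known and frozen, an exact fit would be the inverse filter. Its error $\operatorname{Av}(S_\varepsilon/|\bar H|^2)$ blows up as $\bar H$ approaches zero. In the blind flow with $S_0=\bar S$, the kernel absorbs the noise, since $|H_\star|^2=|\bar H|^2+S_\varepsilon/\bar S$. Learning the operator therefore regularizes the inversion at a level adapted to the unknown noise.

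#### 3.4.3 The Role of the Initial Output

The proof reduces (6) to one system per frequency. If $x=\mathsf M_Ax_0+\mathsf M_{\chi^*B}\,y$ and $\hat h=\chi H$, this system is
$$\dot A=-KH^2A,\qquad \dot B=KH(1-HB),\qquad \dot H=\eta(S_yB-wH), \tag{10}$$
with $(A,B,H)=(1,0,|H_0|)$ at $t=0$. Here $w=S_0A^2+S_yB^2$ is the spectrum of the current signal. Since $\dot w=2KH(S_yB-wH)=2KH\dot H/\eta$, we have
$$w=S_0+\frac K\eta\big(H^2-|H_0|^2\big). \tag{11}$$
For large $\eta$, training thus erases the realization $x_0$ but keeps its spectrum. At zero loss $A=0$ and $B=1/H$, so $H$ is the unique positive root $H_\eta$ of
$$\frac{S_y}{H^2}=S_0+\frac K\eta\big(H^2-|H_0|^2\big). \tag{12}$$

Analyses of wide networks often remove the initial output by symmetrization. Here this changes the answer.

**Proposition 3.** Assume A-1 to A-4, except that $x_0=0$ and $S_0=0$. Fix $\eta>0$. There is a constant $C_\eta$ such that, if $Q\ge C_\eta$ and $\xi Q(\log Q)^{C_\eta}\le1$, then (3) converges to a zero-loss solution. Its kernel is within $Q^{-1/2}$ in $\ell^2$ of the filter with symbol $\chi H_\eta$, where
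$$H_\eta^4-|H_0|^2H_\eta^2=\eta S_y/K.$$

The proof is in Appendix B. For large $\eta$, we have $H_\eta\sim(\eta S_y/K)^{1/4}$. Without noise and with $K=\bar S$, this is proportional to $|\bar H|^{1/2}$, so a Gaussian blur is estimated with half its variance. No other choice of $K$ repairs this, since $(S_y/K)^{1/4}$ is proportional to $|\bar H|$ for only one modulus $|\bar H|$, up to scale.

#### 3.4.4 What Is Not Learned

The flow does not learn the phase of the blur, and it does not correct a wrong spectrum $S_0$. In the Gaussian model, no method can do either without further information, because the law of $y$ depends only on $S_y$. Starting from the identity covers all blurs with a nonnegative symbol. It does not cover general motion blurs, for which Theorem 1(iii) quantifies the resulting error.

### 3.5 Proofs

We first study (10), then build from it an approximate solution of (6), and finally show that the actual flow stays close to that solution. The loss at one frequency is
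$$\ell=S_0H^2A^2+S_y(1-HB)^2.$$

**Lemma 2.** For $\eta\ge C$, the solution of (10) is global and consists of real symbols. There is $T_0\le C\log\eta$ such that, with $\rho(t)=e^{-c\max(t-T_0,0)}$, the following hold uniformly in $\omega$:

(i) $0\le A,B,H\le C$, $\;c\le w\le C$ and $\ell\le C\rho^2$; moreover $H\ge c$ for $t\ge T_0$;

(ii) $A+|B-1/H_\eta|+|H-H_\eta|\le C\rho$, and $H_\eta^{\pm1}=|H_\star|^{\pm1}+O(1/\eta)$;

(iii) the $C^{2D+1}$ norms of $A,B,H$ in $\omega$ are at most $(\eta(1+t))^C$.

*Proof.* (i) By (11), $w\ge S_0/2$ for large $\eta$. Clearly $0<A\le1$.

We claim that $H>0$ and $HB<1$ at all times. Up to a first violation, $B$ is strictly increasing, so $B>0$ at that time. If $H=0$ there, then $\dot H=\eta S_yB>0$. If $HB=1$ there, then $\frac d{dt}(HB)=-\eta S_0A^2HB<0$. Both are impossible at a first violation, which proves the claim.

It follows that $\dot H\le\eta(S_y/H-S_0H/2)$, so $H$ is bounded independently of $\eta$. By (11), so are $w$ and $B$. Let $C_1$ bound all three. The solution is therefore global. It is smooth and even in $\omega$ because its coefficients and initial values are.

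Let $c_1=\min S_y/(2C_1)$. At a time where $H=c_1B$,
$$\dot H-c_1\dot B\ge B\big(\eta S_y/2-c_1^2K\big)>0.$$
Since $H>c_1B$ initially, this inequality persists.

For $t\le1/\eta$, the inequality $\dot H\ge-C_1\eta H$ gives $H\ge c$, while $B\le C/\eta$ gives $HB\le1/2$. Hence $B(1/\eta)\ge c/\eta$. As long as $B\le1/(2C_1)$, we have $HB\le1/2$ and thus $\dot B\ge c_1KB/2$. Consequently $B\ge1/(2C_1)$ and $H\ge c_1/(2C_1)$ from a time $T_0=C\log\eta$ on.

Finally, differentiation gives
$$\dot\ell=-2KH^2\ell-2\dot H^2/\eta. \tag{13}$$
So $\ell$ is nonincreasing, and it decays exponentially after $T_0$.

(ii) For $t\ge T_0$, each of $A$, $|\dot B|$ and $|H-1/B|$ is at most $C\sqrt\ell\le C\rho$. The solution therefore converges at rate $C\rho$ to a point $(0,1/H_\infty,H_\infty)$ with $c\le H_\infty\le C$. For $t\le T_0$, the same estimate follows from boundedness. By (11), $H_\infty=H_\eta$. Equation (12) now gives $S_y/H_\eta^2=S_0+O(1/\eta)$, which is the last claim.

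(iii) With $z=(A,B,H)$ and $\Gamma=\operatorname{diag}(S_0/K,\,S_y/K,\,1/\eta)$, system (10) reads $\dot z=-\Gamma^{-1}\nabla_z(\ell/2)$. For $v\in\mathbb R^3$, put
$$X=(S_0^{1/2}A,\,S_y^{1/2}B),\qquad \nu=(S_0^{1/2}v_1,\,S_y^{1/2}v_2),\qquad Y=HX-(0,S_y^{1/2}).$$
Then $|X|^2=w$, $|Y|^2=\ell$, and
$$v^\top\nabla_z^2(\ell/2)\,v=|H\nu+v_3X|^2+2v_3\,Y\cdot\nu.$$
Since $w\ge c$, we have $|v_3|\le C(|H\nu+v_3X|+|\nu|)$. Using $|Y|\le C\rho$ and completing the square,
$$v^\top\nabla_z^2(\ell/2)\,v\ge-C\rho|\nu|^2\ge-C\rho\,v^\top\Gamma v. \tag{14}$$
Solutions of the linearized equation thus satisfy $\frac d{dt}v^\top\Gamma v\le C\rho\,v^\top\Gamma v$. We have $\int_0^\infty\rho\le C\log\eta$, and the condition number of $\Gamma$ is at most $C\eta$. So the propagator from any time to any later time has norm at most $\eta^C$.

Each $\omega$-derivative of $z$ solves the linearized equation with bounded initial value and a source term. That source is a polynomial in the lower-order derivatives, with coefficients $O(\eta)$. Duhamel's formula and induction on the order prove (iii). ∎

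**Remark 1.** The inequalities $\dot B\le C$ and $\dot H\le\eta(CB-cH)$ give $H\le C(e^{-c\eta t}+t)$. The kernel thus first collapses to size $O(\log\eta/\eta)$, near the saddle point $(1,0,0)$, and then grows back. A local argument around the initialization cannot follow this trajectory.

From now on, define $T$ by $\rho(T)=1/Q$, so that $1\le T\le C\log Q$. Put
$$\bar\rho=\rho+1/T,\qquad \zeta=\sqrt Q\,\xi+1/Q.$$
Then $\bar\rho\le2$ and $\int_0^T\bar\rho\le C\log\eta$.

The letter $\Lambda$ denotes a quantity $(\eta\log Q)^{C'}$, whose exponent may change from line to line but does not depend on the constant in (7). Since $\sqrt Q\,\zeta=Q\xi+Q^{-1/2}$, taking that constant large ensures
$$\Lambda\sqrt Q\,\zeta\le c'/T^2 \tag{15}$$
for each of the finitely many $\Lambda$ below and any prescribed small constant $c'>0$.

We define the comparison trajectory by
$$\tilde x=\mathsf M_Ax_0+\mathsf M_{\chi^*B}\,y,\qquad h^\circ=(\chi H)^\vee,\qquad \tilde h=Ph^\circ,\qquad \tilde r=\tilde h*\tilde x-y.$$
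We also use the untruncated residual
$$r^\circ=h^\circ*\tilde x-y=\mathsf M_{\chi HA}\,x_0+\mathsf M_{HB-1}\,y.$$

**Lemma 3.** For $t\in[0,T]$ and every filter $\gamma$ supported in $\mathcal W$:

(i) $\|\tilde x\|\le C$, $\;\|r^\circ\|\le C\rho$, and $|\tilde h-h^\circ|_1+\|\tilde r-r^\circ\|\le\Lambda\zeta$;

(ii) $c|\gamma|_2\le\|\gamma*\tilde x\|\le C|\gamma|_2$ and $\|\gamma*\tilde r\|\le C\bar\rho\,|\gamma|_2$;

(iii) $\big\|\frac d{dt}\tilde x+\mathsf M_K(\tilde h^\sharp*\tilde r)\big\|+\big|\frac d{dt}\tilde h+\eta P[\tilde r,\tilde x]\big|_2\le\Lambda\zeta$.

*Proof.* By A-2 and Lemma 1, the signals $x_0,y$ are $C\xi$-uncorrelated with spectra $S_0,S_y$. In particular their norms are bounded. By (4) and Lemma 2(iii), every filter in the definitions above has $\ell^1$ norm at most $\Lambda$, and $|\tilde h-h^\circ|_1\le\Lambda/Q$. Together with the pointwise bounds of Lemma 2(i), this proves (i). It also shows that convolution by $\tilde h$ has norm at most $C$.

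Lemma 1 and $|\gamma|_1^2\le Q|\gamma|_2^2$ give
$$\|\gamma*\tilde x\|^2=\operatorname{Av}(w|\hat\gamma|^2)+O(\Lambda Q\xi|\gamma|_2^2),\qquad \|\gamma*r^\circ\|^2=\operatorname{Av}(\ell|\hat\gamma|^2)+O(\Lambda Q\xi|\gamma|_2^2).$$
Claim (ii) follows from (15), Lemma 2(i) and the identity $\gamma*(\tilde r-r^\circ)=(\tilde h-h^\circ)*\gamma*\tilde x$.

For (iii), system (10) gives exactly $\frac d{dt}\tilde x=-\mathsf M_K((h^\circ)^\sharp*r^\circ)$. By (i), replacing $h^\circ,r^\circ$ with $\tilde h,\tilde r$ costs $\Lambda\zeta$. Next, Lemma 1 gives, for each $j$,
$$[r^\circ,\tilde x](j)=\operatorname{Av}\big(\chi(wH-S_yB)e^{\mathrm ij\cdot\omega}\big)+O(\Lambda\xi)=-\eta^{-1}\dot h^\circ(j)+O(\Lambda\xi).$$
Summing squares over $\mathcal W$ yields $|\frac d{dt}\tilde h+\eta P[r^\circ,\tilde x]|_2\le\Lambda\sqrt Q\,\xi$. By duality, (ii) implies $|P[u,\tilde x]|_2\le C\|u\|$ for every signal $u$. Taking $u=\tilde r-r^\circ$ completes the proof. ∎

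The vector field (6) varies at rate $\eta$, so a direct Grönwall estimate would lose a factor exponential in $\eta$. The next lemma avoids this by using that the fast directions are dissipative.

**Lemma 4.** For $t\in[0,T]$, we have $|\theta(t)-\theta_0|_2\le\frac12\sqrt n\log n$ and
$$\|x-\tilde x\|+|h-\tilde h|_2+\|r-\tilde r\|\le\Lambda\zeta.$$

*Proof.* Write $\Delta x=x-\tilde x$ and $\Delta h=h-\tilde h$. Initially $\Delta x=0$ and $|\Delta h|_2\le\sqrt{\eta Q}\,\xi$, by A-2. Thus $|\Delta h(0)|_1\le1$ by (15), and $\|r(t)\|\le\|r(0)\|\le C$. By (5), $|\theta(t)-\theta_0|_2^2\le Cn\log Q$ on $[0,T]$. Since $n\ge Q$ is large, this proves the first claim, and A-4 applies on $[0,T]$.

Let $[0,t_1]$ be the largest initial subinterval of $[0,T]$ on which
$$\sqrt Q\,\big(\|\Delta x\|+|\Delta h|_2\big)\le1/T. \tag{16}$$
The inequality is strict at $t=0$. On $[0,t_1]$ we have $\max|\hat h|\le C$, and $\|\gamma*x\|\le C|\gamma|_2$ for $\gamma$ supported in $\mathcal W$. Hence $\|h^\sharp*r\|+|P[r,x]|_2\le C$. By (6) and A-4, the actual trajectory then also satisfies the estimate of Lemma 3(iii), with error $C\eta\xi\le\Lambda\zeta$.

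Consider the energy
$$E=\langle\Delta x,\mathsf M_{1/K}\Delta x\rangle+\eta^{-1}|\Delta h|_2^2.$$
Subtracting the equations of the two trajectories gives
$$\tfrac12\dot E\le-\mathcal I+\Lambda\zeta\sqrt E,\qquad \mathcal I=\langle r,\,h*\Delta x+\Delta h*x\rangle-\langle\tilde r,\,\tilde h*\Delta x+\Delta h*\tilde x\rangle.$$
Put $d=\tilde h*\Delta x+\Delta h*\tilde x$ and $m=\Delta h*\Delta x$. Then $r=\tilde r+d+m$ and $h*\Delta x+\Delta h*x=d+2m$. Therefore
$$\mathcal I=\|d\|^2+3\langle d,m\rangle+2\|m\|^2+2\langle\tilde r,m\rangle\ge\tfrac12\|d\|^2-\tfrac52\|m\|^2+2\langle\tilde r,m\rangle. \tag{17}$$
By (16), $\|m\|\le\|\Delta x\|/T$. Lemma 3(ii) gives
$$|\langle\tilde r,m\rangle|=|\langle\Delta h^\sharp*\tilde r,\Delta x\rangle|\le C\bar\rho\,|\Delta h|_2\|\Delta x\|$$
and
$$c|\Delta h|_2\le\|\Delta h*\tilde x\|\le\|d\|+C\|\Delta x\|. \tag{18}$$
Inserting these bounds into (17) and completing the square in $\|d\|$, we obtain
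$$\mathcal I\ge-C\bar\rho\,\|\Delta x\|^2\ge-C\bar\rho\,E,$$
with a constant independent of $\eta$.

Since $\Lambda\zeta\sqrt E\le E/T+T\Lambda^2\zeta^2$, it follows that $\dot E\le C\bar\rho E+\Lambda\zeta^2$. We have $E(0)\le\zeta^2$ and $\int_0^T\bar\rho\le C\log\eta$, so Grönwall's lemma yields $E\le\Lambda\zeta^2$ on $[0,t_1]$. Thus $\|\Delta x\|+|\Delta h|_2\le\Lambda\zeta$ there. By (15), inequality (16) remains strict, so $t_1=T$. Finally, $\|r-\tilde r\|=\|d+m\|\le\Lambda\zeta$. ∎

*Proof of Theorem 1.* At time $T$, Lemmas 2 to 4 and (15) give, for some constant $c_2>0$,
$$\min|\hat h(T)|\ge2c_2,\qquad \|r(T)\|\le C/Q+\Lambda\zeta\le\Lambda\zeta.$$
Let $t_2\in(T,\infty]$ be the first later time at which $\min|\hat h|=c_2$ or $|\theta-\theta_0|_2=\sqrt n\log n$. On $[T,t_2)$, assumption A-4 gives
$$|\nabla\mathcal L|_2^2\ge|J_x^\top(h^\sharp*r)|_2^2\ge c\,\mathcal L.$$
So $\mathcal L$ decays exponentially, and $-\frac d{dt}\sqrt{\mathcal L}\ge c|\dot\theta|_2$ while $\mathcal L>0$. Integrating,
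$$\int_T^{t_2}|\dot\theta|_2\,dt\le C\sqrt{\mathcal L(\theta(T))}\le\sqrt n\,\Lambda\zeta.$$
Both Jacobians are bounded by A-4, so on $[T,t_2)$
$$\|x(t)-x(T)\|+|h(t)-h(T)|_2\le\Lambda\zeta.$$
In particular, $\hat h$ moves by at most $\Lambda\sqrt Q\,\zeta\le c_2/2$, and $\theta$ moves by at most $\frac14\sqrt n\log n$. Hence $t_2=\infty$, and the trajectory has finite length and converges to a zero of $\mathcal L$. Since $T\le C\log Q$, this proves (i).

For $t\le T$, Lemma 2(ii) gives
$$\|\tilde x-x_\star\|+|h^\circ-\check H_\star|_2\le C(\rho+1/\eta).$$
We combine this with Lemmas 3 and 4, and with the displacement bound after $T$. For all $t\ge0$, we get
$$\|x(t)-x_\star\|+|h(t)-\check H_\star|_2\le C\rho(t)+C/\eta+\Lambda\zeta.$$
Here $\rho(t)\le\eta^Ce^{-ct}$ and $\Lambda\zeta\le Q^{-1/2}\le1/\eta$. This proves (ii), and also shows that $\|x(t)\|\le C$.

Finally, $x_\star-\bar x=\mathsf M_{\bar H/H_\star-1}\,\bar x+\mathsf M_{1/H_\star}\,\varepsilon$. By Lemma 1 and the identity $S_y/|H_\star|^2=S_0$,
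$$\|x_\star-\bar x\|^2=\operatorname{Av}\Big(\bar S\Big|\frac{\bar H}{H_\star}-1\Big|^2+\frac{S_\varepsilon}{|H_\star|^2}\Big)+O(\xi)=\mathcal R+O(\xi).$$
All the signals involved have bounded norm and $\xi\le1/\eta$, so (iii) follows from (ii) after enlarging $C$. ∎

## 4 Case of Two-Layer DIP Networks

### 4.1 The Two-Layer Neural Networks

Let $\phi\in C^2(\mathbb R)$ be nonconstant, with $\phi,\phi',\phi''$ bounded. For $X\sim\mathcal N(0,1)$, set $C_\phi^2=\mathbb E\phi(X)^2$ and $C_{\phi'}^2=\mathbb E\phi'(X)^2$. The kernel generator is the network of [1], with a fixed unit input $\mathbf u$ and both layers trained:
$$g_h(V,W)=\frac{V\phi(W\mathbf u)}{\sqrt{k(C_\phi^2+C_{\phi'}^2)}},\qquad V\in\mathbb R^{Q\times k}.$$

We allow two signal generators. The first is a separate network of the same type, followed by a fixed filter with positive symbol $U$:
$$g_x(V,W)=k^{-1/2}\,\mathsf M_UV\phi(W\mathbf u),\qquad V\in\mathbb R^{n\times k}. \tag{19}$$
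For this generator we set $S_0=C_\phi^2U^2$ and $K=(C_\phi^2+C_{\phi'}^2)U^2$. Every positive symbol $S_0$ can be obtained in this way.

The second is the convolutional generator of [8], with a smooth activation:
$$g_x(z_1,\dots,z_k)=k^{-1/2}\sum_{l=1}^kv_l\,\phi(b*z_l). \tag{20}$$
The channels $z_l\in\mathbb R^n$ are trained and the signs $v_l$ are fixed. The filter $b$ has fixed finite support, $|b|_2=1$, and a symbol without zeros. Here we also assume $\mathbb E\phi(X)=0$ and $\mathbb E\phi'(X)\ne0$, as is the case for $\tanh$.

Let $G=b*b^\sharp$, and let $(X,X_j)$ be standard Gaussians with correlation $G(j)$. For (20), $S_0$ and $K$ are the symbols of the finitely supported filters
$$j\mapsto\mathbb E[\phi(X)\phi(X_j)]\qquad\text{and}\qquad j\mapsto G(j)\,\mathbb E[\phi'(X)\phi'(X_j)].$$
By Hermite expansion, each filter is a nonnegative combination of pointwise powers of $G$, in which $G$ itself has coefficient $(\mathbb E\phi'(X))^2$. These powers are positive semidefinite by Schur's theorem. Hence $S_0,K\ge(\mathbb E\phi'(X))^2|\hat b|^2>0$.

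> **Assumptions on the random initialization and data**
>
> **A-5.** The initial entries of $W$ and $z_l$ are standard Gaussian. The initial entries of $V$ and the $v_l$ are uniform signs. All are independent, within and across the two networks.
>
> **A-6.** $\bar x=\mathsf M_{F_1}\sigma_1$ and $\varepsilon=\mathsf M_{F_2}\sigma_2$ for symbols $F_1,F_2$. The entries of $\sigma_1,\sigma_2$ are independent of each other and of the initialization. They are centered, with unit variance and uniformly bounded sub-Gaussian norm. We set $\bar S=|F_1|^2$ and $S_\varepsilon=|F_2|^2$.

### 4.2 Recovery Guarantees in the Overparametrized Regime

In this section, constants may also depend on $\phi$, $b$, $F_1$, $F_2$ and the sub-Gaussian bound.

**Theorem 2.** Consider either generator (19) or (20), and assume A-1, A-5 and A-6. There is a constant $C$ such that, if
$$\eta\ge C,\qquad Q\ge\eta^C,\qquad n\ge\Xi\log n,\qquad k\ge\Xi\,n^2\log^2n,\qquad\text{where }\ \Xi=Q^2(\eta\log Q)^C,$$
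then the hypotheses of Theorem 1 hold with probability at least $1-1/n$.

**Remark 2 (Rates).** Take $k=n^3$, $Q\asymp n^\beta$ with $0<\beta<1/2$, and $\eta=n^a$ with $a>0$ small enough. If $\bar H\ge0$, $h_{\rm init}$ is the identity and $S_0=\bar S$, then for large $n$, with probability at least $1-1/n$,
$$\lim_{t\to\infty}\|x(t)-\bar x\|^2\le2\mathcal R_{\rm W}+O(n^{-a}).$$
The same accuracy holds from a time $O(\log n)$ on. The window may be much larger than the support of the blur.

### 4.3 Proofs

Put $\xi_0=\sqrt{\log n/n}+n\log n/\sqrt k$. The hypotheses give $\xi_0\le2\,\Xi^{-1/2}\le1$.

**Lemma 5 (Tangent kernels).** With probability at least $1-1/(2n)$, A-4 holds with $\xi=C\xi_0$.

*Proof.* For the network $k^{-1/2}V\phi(W\mathbf u)$, the initial tangent kernel is the average of the $k$ independent matrices
$$\phi(W^l\mathbf u)^2I+\phi'(W^l\mathbf u)^2V_lV_l^\top,$$
where $W^l$ is a row and $V_l$ a column. Their mean is $(C_\phi^2+C_{\phi'}^2)I$. For (20), it is the average of independent matrices with entries $G(i-i')\,\phi'((b*z_l)(i))\,\phi'((b*z_l)(i'))$, whose mean is $\mathsf M_K$.

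All these entries are bounded. By Hoeffding's inequality and a union bound, every entry of each average is within $C\sqrt{\log n/k}$ of its mean, with the required probability. The deviation in spectral norm is then at most $Cn\sqrt{\log n/k}\le C\xi_0$. In particular, the initial Jacobians are bounded.

Now let $|\theta-\theta_0|_2\le R=\sqrt n\log n$. The differential of the fully connected network is
$$(V',W')\mapsto k^{-1/2}\big(V'\phi(W\mathbf u)+V\operatorname{diag}(\phi'(W\mathbf u))\,W'\mathbf u\big).$$
The vector $\phi(W\mathbf u)$ differs from its initial value by at most $CR$. The initial columns of $V$ have norm at most $\sqrt n$, so $V\operatorname{diag}(\phi'(W\mathbf u))$ differs from its initial value by at most $C\sqrt n\,R$ in Frobenius norm. The Jacobian therefore changes by at most $C\sqrt n\,R/\sqrt k\le C\xi_0$.

For (20), the $l$-th block of the Jacobian is $k^{-1/2}v_l\operatorname{diag}(\phi'(b*z_l))\mathsf M_{\hat b}$. It changes by at most $Ck^{-1/2}|z_l-z_l(0)|_2$ in spectral norm, so the whole Jacobian changes by at most $CR/\sqrt k$.

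In each case the tangent kernel changes by at most $C\xi_0$. The factor $\mathsf M_U$ and the normalization of $g_h$ only affect the constants. ∎

**Lemma 6 (Empirical spectra).** With probability at least $1-1/(2n)$, A-2 holds with $\xi=C\xi_0$.

*Proof.* Given the first layer, each initial coordinate of $g_h$ is a Rademacher sum with bounded variance. With probability at least $1-1/(6n)$, all of them are at most $C\sqrt{\log n}$ in absolute value. This gives the bound on $g_h$.

Write $x_0=Z\sigma_0$, where $\sigma_0$ collects the signs of the last layer and $Z$ depends only on the first layer. The matrix $ZZ^\top$ equals $k^{-1}\sum_l\phi(W^l\mathbf u)^2\,\mathsf M_{U^2}$ for (19), and $k^{-1}\sum_l\phi(b*z_l)\phi(b*z_l)^\top$ for (20). As in Lemma 5, $\|ZZ^\top-\mathsf M_{S_0}\|_{\rm op}\le C\xi_0$ with probability at least $1-1/(6n)$. We condition on such a first layer.

Let $\sigma=(\sigma_0,\sigma_1,\sigma_2)$, and write $(u_0,u_1,u_2)=(x_0,\bar x,\varepsilon)$ as $u_a=Z_a\sigma$. Then $\|Z_a\|_{\rm op}\le C$, and $Z_aZ_{a'}^\top=0$ for $a\ne a'$. If $\tau_j$ is the shift by $j$, then
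$$[u_a,u_{a'}](j)=\sigma^\top Y\sigma,\qquad Y=n^{-1}Z_a^\top\tau_jZ_{a'}.$$
Its mean is $\operatorname{tr}Y=\mathbf 1_{a=a'}\check S_a(j)+O(\xi_0)$, where $(S_0,S_1,S_2)=(S_0,\bar S,S_\varepsilon)$. The matrix $Y$ has rank at most $n$ and $\|Y\|_{\rm op}\le C/n$, so $\|Y\|_F^2\le C/n$.

For independent centered entries with bounded sub-Gaussian norm, the Hanson–Wright inequality [24, Theorem 1.1] states that
$$\mathbb P\big(|\sigma^\top Y\sigma-\mathbb E\sigma^\top Y\sigma|>s\big)\le2\exp\big(-c\min(s^2/\|Y\|_F^2,\ s/\|Y\|_{\rm op})\big).$$
Taking $s=C\sqrt{\log n/n}$ and a union bound over the $9n$ triples $(a,a',j)$ proves the lemma. ∎

*Proof of Theorem 2.* Assumption A-3 holds because $\phi\in C^2$. Lemmas 5 and 6 give A-2 and A-4 with $\xi\le C_0\,\Xi^{-1/2}$, where $C_0$ does not depend on the constant in the statement. Taking that constant large gives (7). ∎

## 5 Conclusion and Future Work

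For wide networks and stationary signals, we have determined which solution of blind deconvolution is selected by gradient flow. The spectrum of the random initial output acts as the prior. When this prior and the phase of the initial kernel are correct, training attains the best possible factor relative to the oracle Wiener filter, without early stopping.

Our main result uses linear output layers, an oversized window and polynomial width. It does not cover the softmax and sigmoid outputs of [4], narrow networks or adaptive optimizers. The main open question is whether these features let an untrained network learn the phase of the blur from a non-Gaussian signal.

## Appendix A. Parametric Blurs and the Marginal Likelihood

Let $\psi=(\psi_1,\dots,\psi_d)$ be real symbols. For $p\in\mathbb R^d$, let $h_p$ be the filter with symbol $H_p=e^{\psi\cdot p}$. The choice $\psi=\sum_i(\cos\omega_i-1)$ gives discrete Gaussian blurs of unknown variance.

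We take a signal generator whose tangent kernel is exactly $\mathsf M_K$, with $K>0$. An example is (19) with its hidden layer frozen, at any width, provided $\phi(W\mathbf u)\neq0$. Let $\mathcal L_y:\mathbb R^n\to\mathbb R$ be any coercive loss with locally Lipschitz gradient whose only critical point is $y$. Training is
$$\dot x=-\mathsf M_K\nabla_x\mathcal L_y(h_p*x),\qquad \dot p=-\frac\eta n\nabla_p\mathcal L_y(h_p*x).$$
We write $I_u=|\hat u|^2/n$ for the periodogram, so that $\langle u,\mathsf M_fu\rangle=\operatorname{Av}(fI_u)$.

**Theorem 3.** For every $y$, every $\eta>0$ and every initialization $(x_0,p_0)$, this flow converges to a point with $h_{p_\infty}*x_\infty=y$. The limit $p_\infty$ is the unique minimizer of
$$\Phi(p)=\operatorname{Av}\Big(\frac{I_y}{KH_p^2}+\frac{I_{x_0}}K\log H_p^2\Big)+\frac2\eta|p-p_0|_2^2.$$
Suppose in addition that $x_0,y$ are $\xi$-uncorrelated with spectra $S_0>0$ and $H_{\bar p}^2S_0$, and that $\operatorname{Av}(\psi\psi^\top)\succeq c_0I$ with $c_0>0$. If $\xi+1/\eta\le c$, then
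$$|p_\infty-\bar p|_2\le C(\xi+1/\eta),$$
where $c,C$ depend only on the symbols, $c_0$, $p_0$ and $\bar p$.

If $x_0\sim\mathcal N(0,\mathsf M_K)$, then $\mathbb EI_{x_0}=K$. Up to an additive constant, the expectation over $x_0$ of the average in $\Phi$ is then $2/n$ times the negative log-likelihood of $y\sim\mathcal N(0,\mathsf M_{KH_p^2})$. This is the marginalized criterion advocated in [10]. If $x_0=0$, the logarithm disappears and only the joint MAP criterion remains.

*Proof.* Let $g=\nabla_x\mathcal L_y(h_p*x)$. Since $\partial_{p_a}(h_p*x)=h_p*\mathsf M_{\psi_a}x$, we have
$$\dot p_a=-\eta\langle g,\mathsf M_{\psi_a}x\rangle=\eta\langle\dot x,\mathsf M_{\psi_a/K}\,x\rangle.$$
The operator $\mathsf M_{\psi_a/K}$ is symmetric, so integration gives
$$p-p_0=\frac\eta2\operatorname{Av}\Big(\psi\,\frac{I_x-I_{x_0}}K\Big). \tag{21}$$
Put $f=\psi\cdot(p-p_0)$ and take the product of (21) with $p-p_0$. Using $f\le e^{2f}=H_p^2/H_{p_0}^2$, we find
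$$\frac2\eta|p-p_0|_2^2\le\operatorname{Av}\Big(\frac{I_{h_p*x}}{KH_{p_0}^2}\Big)+\Big|\operatorname{Av}\Big(\frac{\psi I_{x_0}}K\Big)\Big|_2\,|p-p_0|_2.$$
The loss is coercive and nonincreasing, so $h_p*x$ stays bounded. The last inequality then bounds $p$, and hence $x$.

The solution is thus global and bounded. It is a gradient flow for a constant metric, so each cluster point is critical. At such a point $h_p^\sharp*\nabla\mathcal L_y(h_p*x)=0$. Since $h_p$ is invertible, $h_p*x=y$, and so $I_x=I_y/H_p^2$. Identity (21) then reads $\nabla\Phi(p)=0$. As $\Phi$ is strongly convex, the cluster point is unique and the flow converges to it.

Under the additional assumptions, Lemma 1 gives $|\nabla\Phi(\bar p)|_2\le C(\xi+1/\eta)$. On the unit ball around $\bar p$, it also gives
$$\nabla^2\Phi(p)\succeq4\operatorname{Av}\Big(\frac{\psi\psi^\top I_y}{KH_p^2}\Big)\succeq(c-C\xi)I.$$
For small $\xi+1/\eta$, convexity places the minimizer in this ball, at distance at most $C|\nabla\Phi(\bar p)|_2$ from $\bar p$. ∎

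## Appendix B. The Flow When the Initial Output Is Zero

*Proof of Proposition 3.* We follow Section 3.5, now allowing all constants to depend on $\eta$ and taking $\Lambda$ to be a power of $\log Q$. The variable $A$ plays no role and is dropped. System (10) becomes
$$\dot B=KH(1-HB),\qquad \dot H=\eta S_yB(1-HB).$$
Points with $HB=1$ are equilibria, so $HB<1$ at all times and both variables increase. Thus $H\ge|H_0|$ and $B\le1/|H_0|$, and (11) bounds $H$ from above. By (13), $\ell\le Ce^{-ct}$. As before, $(B,H)$ converges exponentially to $(1/H_\eta,H_\eta)$, with $H_\eta$ given by (12) for $S_0=0$. We may take $T_0=0$.

The lower bound on $w$ is lost, and with it the lower bound in Lemma 3(ii). They were used only to bound $|v_3|$ in the proof of (14), and $|\Delta h|_2$ in (18). We replace those two bounds by $v_3^2\le\eta\,v^\top\Gamma v$ and $|\Delta h|_2^2\le\eta E$. These give directly
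$$v^\top\nabla_z^2(\ell/2)\,v\ge-C\rho\,v^\top\Gamma v,\qquad \mathcal I\ge-C\bar\rho\,E.$$
Lemma 2(iii), the remaining estimates of Lemma 3, Lemma 4 and the finite-length argument then hold unchanged. The flow converges to zero loss, and its limiting kernel is within $\Lambda\zeta\le Q^{-1/2}$ of $(\chi H_\eta)^\vee$. ∎
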